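# A Strong Stiffening Wave Steers an Overdamped Octopus Arm Through Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a global reaching theorem for a soft arm in contact with its surroundings. The arm is an inextensible rod in three dimensions, without inertia or self-contact. Its centerline may press on fixed smooth rigid obstacles with any coefficient of friction. A stiffening wave travels from the base toward the tip and sets the curvature at its front by a bounded, locally Lipschitz steering law. Suppose a point agent with the same law avoids the obstacles. If the stiffness ratio $K$ is large enough, then in every finite-energy strong solution the front tracks the agent with error $O(K^{-1/2})$. The initial posture enters only through its elastic energy, so the arm may start wound around posts or threaded through the wrong hole. The key step shows that the passive part of the arm cannot jam. Stiffening the whole arm at once, by contrast, can fail for every $K$. Existence of solutions is proved for frictionless walls and linear drag, under a transversality condition.

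## I. Introduction

An octopus can pass an arm through a small hole and find food on the far side. Wang et al. [1] filmed this behavior and reproduced it in simulation, using a feedback law that bends each section of the arm toward the target. They also noticed that, in open water, the resting shape of the controlled arm is the path of a pursuing point agent, with arc-length in the role of time. Their analysis involves no contact. It leaves open whether local sensing can be guaranteed to bring an arm to a target among obstacles.

The difficulty is that an arm must bring its whole length along. It may begin on the wrong side of a wall, and friction may hold it there. Tracking controllers for rod models have been analyzed in free space [2]. Energy shaping stabilizes a precomputed shape [3], and contact-aware planners search for a motion in a known environment [4]. We know of no earlier guarantee that a fixed-length elastic arm reaches its target from an arbitrary entanglement with obstacles.

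This paper gives such a guarantee for an overdamped arm without self-contact, driven by a sufficiently strong stiffening wave. The static analogy of [1] then holds in real time, and steering the arm reduces to steering a point.

### A. Biological and mechanical inspiration

**1) The stiffening wave:** Muscle recordings suggest that reaching is driven by a wave of stiffening, ahead of which the arm is passive [5]. In [6] this is modeled by multiplying the rigidity behind a moving front, and the reason octopuses move this way is described as open. Reduced drag is one proposed advantage [7]. Our results identify another: the wave frees the arm from obstacles.

**2) Growth at a front:** Vine robots cross clutter by adding material at the tip [8], sometimes locking their shape behind it [9]. Bressan, Palladino and Shen [10] proved existence for a stem growing against frictionless obstacles, up to a possible breakdown. In those systems nothing lies ahead of the front. In an arm, the material ahead of the front must be pulled out of wherever it lies.

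**3) Sliding rods:** That a curve with a free end can be withdrawn along itself is a familiar idea from the topology of regular curves [11]. The force conjugate to this sliding is the rod's Hamiltonian [12], or configurational force [13]. Friction against a circular capstan is analyzed in [14]. We bound this force for an arbitrary set of frictional contacts.

### B. Contributions

All results concern the model of Sec. II.

1) The squared couple at the base of a passive rod is bounded *linearly* by its elastic energy, up to drag terms, if a short stretch next to that base is free of contact. This holds for every friction coefficient (Proposition 1).

2) For large $K$, the stiffened part of the arm follows the agent's path, provided that path avoids the obstacles. The stored and dissipated energies are bounded independently of $K$ (Theorem 1). The theorem covers every solution. Solutions are constructed for frictionless walls and linear drag, under a transversality condition (Proposition 2).

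3) For large $K$, the arm inherits the agent's ability to approach a moving target, and it can reach any point joined to its base by a free path shorter than itself. A long enough arm finds a steady chemical source in a bounded maze without a map, from almost every base pose (Propositions 3 and 4).

4) There is a scene in which simultaneous stiffening fails for every $K$, while a strong wave succeeds (Proposition 5).

Sec. II describes the model and Sec. III the control law. The results are stated in Sec. IV, and Sec. V discusses their limits. All proofs are in the Appendix.

## II. Mathematical Model of an Arm Among Obstacles

The arm is a Kirchhoff rod of unit length, with centerline $r(s,t)$ and material frame $Q(s,t)\in SO(3)$. Write $\hat x y=x\times y$. The tangent $a$, curvature vector $\kappa$ and angular velocity $\omega$ are defined by

$$r_s=a=Qe_1,\qquad Q_s=Q\hat\kappa,\qquad Q_t=\hat\omega Q. \tag{1}$$

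Inertia is neglected. The internal force $n$ and couple $m$ satisfy

$$n(s)=R((s,1])-\int_s^1 g\,ds',\qquad \zeta\omega=m_s+a\times n,\qquad m=Q(B\kappa+u), \tag{2}$$

$$r(0,t)=0,\qquad Q(0,t)=I,\qquad m(1,t)=0. \tag{3}$$

Here $u$ is the muscle couple, $\zeta>0$ is a damping coefficient, and the vector measure $R$ is the contact force. The rigidity $B(s)$ is a symmetric positive definite matrix of class $C^1$ on $[0,1]$, so taper is allowed. The resistance $g$ of the water satisfies, for some $c_1,c_2>0$,

$$|g|\le c_1(|r_t|+|r_t|^2),\qquad g\cdot r_t\ge c_2|g||r_t|. \tag{4}$$

This includes the linear damping and anisotropic quadratic drag of [1].

The water occupies a $C^2$ domain $\Omega\subset\mathbb R^3$ containing $0$, with inward unit normal $\nu$. By compactness there is $d>0$ such that

$$|\nu(x)-\nu(x')|\le \frac{|x-x'|}{d},\qquad (y-x)\cdot\nu(x)\ge-\frac{|y-x|^2}{d} \tag{5}$$

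for all $x,x'\in\partial\Omega$ and $y\in\bar\Omega$ in the closed unit ball.

A *posture* is a frame $Q\in H^1(0,1)$ with $Q(0)=I$ whose centerline lies in $\bar\Omega$. We call $s$ a *contact point* if $r(s)\in\partial\Omega$. Given a friction coefficient $f\in[0,\infty)$, we require

$$dR=(\nu+\tau)\,dN,\qquad \tau\cdot\nu=0,\qquad |\tau|\le f,\qquad \int r_t\cdot dR\le0, \tag{6}$$

where $N\ge0$ is a finite measure carried by the contact points.

*Remark 1:* Condition (6) says only that contact forces lie in the friction cone and supply no energy. It covers frictionless contact and Coulomb friction, with sticking or slipping. The contact set is arbitrary and may include the tip. Contact acts on the centerline, and contact of the arm with itself is ignored. Planar motions are a special case.

## III. Sensorimotor Control

### A. Sensory model

A front moves along the arm at speed $c>0$ and stops at $\ell\le1$:

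$$\sigma(t)=\min\{ct,\ell\}.$$

Only the section at the front needs to sense. When section $s$ is reached, its position $x$ and frame $P$ determine a curvature command $F(s,x,P)\in\mathbb R^3$. The main example is the spatial form of the bearing law of [1],

$$F(s,x,P)=\mu\,e_1\times P^{\top}b(x,s/c), \tag{7}$$

where $b(x,t)$ is the sensed unit direction to the target, or the direction of a chemical gradient. In the plane, (7) is the curvature $\mu\sin\alpha$, with $\alpha$ the bearing angle.

The *agent* associated with $F$ is the vehicle

$$\gamma'=Pe_1,\qquad P'=P\,\widehat{F(s,\gamma,P)},\qquad \gamma(0)=0,\quad P(0)=I, \tag{8}$$

which is at $\gamma(ct)$ at time $t$. Its clearance is

$$\delta(s)=\min\{1,\operatorname{dist}(\gamma(s),\partial\Omega)\},\qquad \delta_*=\min_{[0,\ell]}\delta .$$

**Assumption (A).** The agent stays in $\Omega$ on $[0,\ell]$. The law $F$ is measurable and $|F|\le\mu$. For some $\rho\in(0,\delta_*/2]$, it is $\Lambda$-Lipschitz in $(x,P)$ on the region $|x-\gamma(s)|\le\rho$.

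### B. A stiffening wave control law

Each section keeps the command it received when the front passed, and becomes $K\ge1$ times stiffer:

$$\begin{aligned}\bar\kappa(s)&=F\big(s,r(s,s/c),Q(s,s/c)\big),\\ u&=B\big((K-1)\kappa-K\bar\kappa\big)\,\mathbf 1\{s<\sigma(t)\}.\end{aligned} \tag{9}$$

Thus $m=KQB(\kappa-\bar\kappa)$ behind the front, and the arm is passive ahead of it. The law uses no measurement of contact.

*Remark 2:* In the plane, with $K=1$ and (7), the control is $-EI\mu\sin\alpha$ behind the front, as in [1]. Law (9) differs from that of [1] in three ways. The front moves at a set speed instead of sitting at the point closest to the target. The command is held. The active part is stiffened, as in [6].

The stored energy and the dissipation rate are

$$\begin{aligned}E&=\frac K2\int_0^\sigma(\kappa-\bar\kappa)\cdot B(\kappa-\bar\kappa)\,ds+\frac12\int_\sigma^1\kappa\cdot B\kappa\,ds,\\ D&=\int_0^1\big(\zeta|\omega|^2+g\cdot r_t\big)\,ds-\int r_t\cdot dR\ \ge 0.\end{aligned}$$

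A *motion* on $[0,T]$ is a family of postures that satisfies (1)–(4), (6) and (9) for almost every $t$, with

$$Q\in H^1(0,T;L^2)\cap L^\infty(0,T;H^1),\qquad m\in L^2(0,T;H^1),\qquad \limsup_{t\downarrow0}E(t)\le E(0).$$

Such a $Q$ is jointly continuous, so (9) is meaningful. Since $\sigma(0)=0$, the energy $E(0)$ does not depend on $K$.

## IV. Analysis

### A. The passive part cannot jam

The muscles do work at a rate governed by $|m(\sigma)|^2$. If this could grow faster than linearly in $E$, a finite advance of the front might cost infinite energy. The first result excludes this.

**Proposition 1.** *Let $0\le\sigma<1$ and $0<w\le1$. At a fixed time, let a posture satisfy (2), (3) and (6), with $m\in H^1$, $\omega\in L^2$, $g\in L^1$, and $u=0$ on $(\sigma,1)$. Suppose $[\sigma,\sigma+w]$ contains no contact point. Then $|m(\sigma)|^2\le CY$, where*

$$Y=\frac{\|\kappa\|^2}{w}+\frac1{w^2}+\zeta\|\omega\|\Big(\|\kappa\|+\frac1{\sqrt w}\Big)+\int_\sigma^1|g|\,ds \tag{10}$$

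*and $\|\cdot\|$ is the norm of $L^2(\sigma,1)$. The constant $C$ depends only on $B$, $f$ and $d$. If $f=0$, it depends only on $B$.*

See Appendix A for the proof.

### B. Dynamic analysis

**Theorem 1.** *Assume (A). There are constants $C_1=C_1(B,\zeta,c_1,c_2,c,\mu,f,d)$ and $C_2=C_2(B,\Lambda)$ with the following property. Given $E_0\ge0$, let*

$$M=\Big(E_0+\frac1{\delta_*}\Big)\exp\Big(C_1\int_0^\ell\frac{ds}{\delta(s)}\Big),\qquad K\ge\frac{4C_2^2M}{\rho^2}.$$

*Then every motion on any interval $[0,T]$ with $E(0)\le E_0$ satisfies, for all $t\le T$ and $s\le\sigma(t)$,*

$$|r(s,t)-\gamma(s)|+|Q(s,t)-P(s)|\le C_2\sqrt{M/K}, \tag{11}$$

$$E(t)+\frac12\int_0^tD\,dt'\le M. \tag{12}$$

*If $f=0$, then $C_1$ does not depend on $d$.*

Matrices carry the operator norm. See Appendix B for the proof.

*Remark 3:* The theorem assumes nothing about how the initial posture winds among the obstacles, and the wave need not be slow. Without friction, the obstacles enter only through the agent's clearance. For example, on a straight path through the center of a hole of radius $h$ in a thin wall, $\int ds/\delta=O(\log(1/h))$. A ratio $K$ polynomial in $1/h$ then suffices.

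**Proposition 2.** *Assume (A) and $g=\zeta r_t$. Suppose the segment $\{se_1:0\le s\le1\}$ either lies in $\Omega$, or first meets $\partial\Omega$ transversally at some $s<1$. Given $E_0$, for all large $K$, every posture of energy at most $E_0$ starts a motion with $\tau=0$ that exists for all time.*

See Appendix C for the proof. We claim neither uniqueness nor existence for the exact Coulomb law. Theorem 1 needs neither.

### C. Special cases: moving and hidden targets

**Proposition 3.** *Fix $\varepsilon>0$ and $E_0$, and consider motions with $E(0)\le E_0$ and $T\ge\ell/c$.*

*(i) Suppose (A) holds and the agent is within $\varepsilon/2$ of a possibly moving target at time $\ell/c$. For all large $K$, the point $r(\ell,\cdot)$ is within $\varepsilon$ of the target at that time. If the target is static, this remains true afterward.*

*(ii) Suppose a static target is joined to the base by a path in $\Omega$ of length less than $1$. Then the hypothesis of (i) holds for some $\ell$ and some open-loop command $F(s)$.*

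Part (i) applies to pursuit laws such as motion camouflage [15] whenever they satisfy (A). The length bound in (ii) is optimal, because the arm is itself a path of length $1$.

A hidden target can be found by smell. Let $\Omega$ be bounded and connected, with a source at $r^*\in\Omega$. Let the concentration $\chi\in C^2(\bar\Omega\setminus\{r^*\})$ satisfy

$$\chi\ge0,\qquad \Delta\chi=k\chi,\qquad \chi(x)\to\infty\ \text{ as }x\to r^*,$$

with a constant $k\ge0$. Each wall is either absorbing ($\chi=0$) or reflecting ($\nu\cdot\nabla\chi=0$).

**Proposition 4.** *For almost every base position in $\Omega$, the ascending gradient line of $\chi$ stays in $\Omega$ and tends to $r^*$. Suppose this line has length at most $1$, and the base does not point exactly down the gradient. Then for every $\varepsilon>0$ there is an $\ell$ such that (7), with $b=\nabla\chi/|\nabla\chi|$ and any large $\mu$, satisfies the hypothesis of Proposition 3(i).*

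Here $b$ may be defined arbitrarily where the formula fails. The first assertion is the principle behind harmonic path planning for a point robot [16], and Theorem 1 transfers it to the arm. See Appendix D for the proofs of both propositions.

### D. The order of activation matters

One might suspect that large stiffness alone explains Theorem 1. Consider therefore *simultaneous stiffening*, in which $\sigma\equiv1$ and $\bar\kappa$ is the curvature of the desired shape from the start.

**Proposition 5.** *Let $B=I$. There are an obstacle, an initial posture and a target such that the straight arm avoids the obstacle and passes through the target, yet under simultaneous stiffening with $\bar\kappa=0$ every motion stays at least $1/16$ from the target. This holds for every $K$ and $f$.*

See Appendix E for the proof. In the same scene, Theorem 1 with $F=0$ shows that a strong wave reaches the target to any tolerance.

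## V. Conclusion and Future Work

For an overdamped arm among fixed smooth obstacles, a sufficiently strong stiffening wave reduces reaching to the navigation of a point. The passive part is withdrawn at bounded cost, whatever the friction coefficient.

The guaranteed stiffness ratio grows exponentially with $\int ds/\delta$, and we do not claim that it lies in the physiological range. Sharper bounds, inertia, and existence under exact Coulomb friction remain open. Self-contact, which allows knots and hitches, is not covered by our argument.

## References

[1] T. Wang, U. Halder, E. Gribkova, R. Gillette, M. Gazzola, and P. G. Mehta, "A sensory feedback control law for octopus arm movements," arXiv:2204.00717, 2022.

[2] T. Zheng et al., "Task space tracking of soft manipulators: Inner-outer loop control based on Cosserat-rod models," arXiv:2210.00976, 2022.

[3] H.-S. Chang et al., "Energy shaping control of a CyberOctopus soft arm," *IEEE CDC*, 2020.

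[4] A. Mangan et al., "Contact-aware planning and control of continuum robots in highly constrained environments," arXiv:2604.15638, 2026.

[5] Y. Gutfreund et al., "Patterns of arm muscle activation involved in octopus reaching movements," *J. Neurosci.*, vol. 18, 1998.

[6] T. Wang, U. Halder, E. Gribkova, M. Gazzola, and P. G. Mehta, "Control-oriented modeling of bend propagation in an octopus arm," arXiv:2110.07211, 2021.

[7] Y. Yekutieli et al., "Dynamic model of the octopus arm. I," *J. Neurophysiol.*, vol. 94, 2005.

[8] J. D. Greer et al., "Robust navigation of a soft growing robot by exploiting contact with the environment," arXiv:1908.08645, 2019.

[9] S. Wang et al., "A dexterous tip-extending robot with variable-length shape-locking," arXiv:2003.09113, 2020.

[10] A. Bressan, M. Palladino, and W. Shen, "Growth models for tree stems and vines," arXiv:1701.06680, 2017.

[11] S. Smale, "Regular curves on Riemannian manifolds," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

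[12] J. H. Maddocks and D. J. Dichmann, "Conservation laws in the dynamics of rods," *J. Elasticity*, vol. 34, 1994.

[13] D. Bigoni et al., "Eshelby-like forces acting on elastic structures: Theoretical and experimental proof," arXiv:1309.2565, 2013.

[14] H. Singh, "Planar equilibria of an elastic rod wrapped around a circular capstan," arXiv:2205.04348, 2022.

[15] P. V. Reddy, E. W. Justh, and P. S. Krishnaprasad, "Motion camouflage in three dimensions," arXiv:math/0603176, 2006.

[16] C. I. Connolly, J. B. Burns, and R. Weiss, "Path planning using Laplace's equation," *IEEE ICRA*, 1990.

[17] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

## Appendix: Proofs

### A. Proof of Proposition 1

Constants $C$ and $O(\cdot)$ depend only on $B,f,d$. At contact points write $\nu(s)=\nu(r(s))$. Since $r\in C^1$, (5) gives $a\cdot\nu=0$ at contact points $s<1$, and $a\cdot\nu\le0$ at a contact at the tip.

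*Step 1: Two identities.* On $[\sigma,1]$ define

$$e=\tfrac12\kappa\cdot B\kappa,\qquad H=n\cdot a+e.$$

Since $\kappa=B^{-1}Q^\top m\in H^1(\sigma,1)$, both $n$ and $H$ are right-continuous and of bounded variation. Both vanish at $s=1$.

We have $e_s=Q\kappa\cdot m_s-\frac12\kappa\cdot B_s\kappa$ and $a_s=Q\kappa\times a$. Hence (2) gives

$$\begin{aligned}dn&=-dR+g\,ds,\\ dH&=-a\cdot dR+\big(a\cdot g+\zeta\omega\cdot Q\kappa-\tfrac12\kappa\cdot B_s\kappa\big)ds.\end{aligned} \tag{A-1}$$

The $ds$ terms have total mass $O(Y)$. So on any interval $I$, the oscillations of $n$ and $H$ are $O(N(I)+Y)$.

Next, $n=(n\cdot a)a-a\times(a\times n)$ and (2) give

$$n-Ha=-ea-\zeta\,a\times\omega+a\times m_s.$$

Let $0<\epsilon\le\frac12$, and let $J\subset[\sigma,1]$ be an interval of length $h=\epsilon^2w$. Let $\varphi\ge0$ be the trapezoidal function on $J$ with integral $1$, zero end values, and ramps of width $\epsilon h$. Then $\int_J|\varphi-1/h|=O(\epsilon)$. Multiply the last identity by $\varphi$ and integrate its final term by parts. Using $|m|+|a_s|\le C|\kappa|$ and $w^{-3/2}\|\kappa\|\le Y$, we obtain

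$$\Big|\int_J\varphi\,(n-Ha)\,ds\Big|\le C_\epsilon Y, \tag{A-2}$$

where $C_\epsilon\ge1$ depends only on $B$ and $\epsilon$.

*Step 2: Reduction to a one-sided bound.* If $\sigma+w\ge1$, there is no contact on $[\sigma,1]$. Then $n$ and $H$ are $O(Y)$, and so is $e(\sigma)$.

Otherwise apply (A-2) with $\epsilon=\frac12$ inside $[\sigma,\sigma+w]$, where $n$ and $H$ are constant up to $O(Y)$. This gives $|n(\sigma)|\le|H(\sigma)|+CY$, and therefore

$$e(\sigma)\le H(\sigma)+|H(\sigma)|+CY.$$

Since $|m|^2\le Ce$, it remains to prove

$$H(\sigma)\le CY. \tag{A-3}$$

If $f=0$, then $a\cdot dR\le0$, and (A-3) follows from (A-1). The constants used so far then depend only on $B$.

For general $f$, put $S=N([\sigma,1])$. We show that, for a small enough $\epsilon=\epsilon(B,f,d)$, the inequalities

$$H(\sigma)>0,\qquad C_\epsilon Y<\epsilon S \tag{A-4}$$

cannot both hold. Since $H(\sigma)\le C(S+Y)$, this proves (A-3).

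Assume (A-4). Then $n$ and $H$ are $O(S)$, and all the error terms above are $O(\epsilon S)$. The constants below do not depend on $\epsilon$. Write $\eta=\sqrt\epsilon\,S$. Let $U=[\sigma,1]$ if $H(1-)\ge0$, and $U=[\sigma,1)$ otherwise.

*Step 3: The force is almost tangent to the wall.* We claim that every contact point $s\in U$ satisfies

$$n(s)\cdot\nu(s)\ge-C\eta,\qquad n(s-)\cdot\nu(s)\le C\eta. \tag{A-5}$$

Call an interval $(p,p+h)\subset[\sigma,1]$ *light* if its $N$-measure is at most $\epsilon S$. On a light interval, including the one-sided limits at its ends, (A-2) gives

$$n=H\,\frac{r(p+h)-r(p)}h+O(\epsilon S). \tag{A-6}$$

To prove the first inequality, start from $p=s$. While $N((p,p+h))>\epsilon S$, replace $p$ by the last contact point in $(p,p+h]$. The moves pass over disjoint sets of measure greater than $\epsilon S$, so there are fewer than $1/\epsilon$ of them. The process stops at a contact point $p$ with $|p-s|\le\epsilon w$. There are three cases.

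- If $p+h>1$, then $N((p,1])\le\epsilon S$, so $n(p)=O(\epsilon S)$.
- If $p+h\le1$ and $H(p)\ge0$, then (A-6) and (5) give $n(p)\cdot\nu(p)\ge-C\epsilon S$.
- If $p+h\le1$ and $H(p)<0$, then at $p$ we have $n\cdot a=H-e\le H<0$ and $a\perp\nu$. Also $|n|\le|H|+C\epsilon S$ by (A-6). Thus
$$(n\cdot\nu)^2\le|n|^2-(n\cdot a)^2\le(|H|+C\epsilon S)^2-H^2\le C\eta^2.$$

In every case $n(p)\cdot\nu(p)\ge-C\eta$. At contact points of $[s,p]$ the normal equals $\nu(s)+O(\epsilon)$, so (6) gives $R((s,p])\cdot\nu(s)\ge-C\epsilon S$. Since $n(s)=n(p)+R((s,p])+O(\epsilon S)$, the first inequality follows.

For the second, move to the left. While $N((p-h,p))>\epsilon S$, replace $p$ by the first contact point in $[p-h,p)$. Because $s>\sigma+w$, this stops at a light interval $(p-h,p)$.

If $H(p-)\ge0$, then (A-6) and (5) give $n(p-)\cdot\nu(p)\le C\epsilon S$. If $H(p-)<0$, then $p<1$ by the choice of $U$, and the computation in the third case gives $|n(p-)\cdot\nu(p)|\le C\eta$. Finally $n(s-)=n(p-)-R([p,s))+O(\epsilon S)$, and we conclude as before.

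*Step 4: A capstan inequality.* Let $I\subset U$ be a closed interval whose first and last contact points are $s_1$ and $s_2$. Then

$$R(I)=n(s_1-)-n(s_2)+O(\epsilon S).$$

Take the scalar product with $\nu(s_1)$. By (5), (6) and (A-5),

$$(1-C|I|)\,N(I)\le C\eta+C|I|\,|n(s_2)|.$$

For any $x\in I$ we have $|n(s_2)|\le|n(x)|+CN(I)+C\eta$. Hence there is $\ell_0=\ell_0(B,f,d)>0$ such that

$$N(I)\le C\eta+C|I|\,|n(x)|\qquad\text{whenever }|I|\le\ell_0\text{ and }x\in I. \tag{A-7}$$

This is trivially true if $I$ has no contact point. Take $\epsilon^2\le\ell_0$.

*Step 5: Contradiction.* There is a point $x_0\in U$ with $|n(x_0)|\le C\eta$. If $1\in U$, take $x_0=1$. Otherwise $H(\sigma)>0>H(1-)$, so $H$ takes both a positive and a nonpositive value on some closed interval $J\subset U$ of length $h$. By (A-7), $N(J)\le C\eta$. Thus $|H|$ and the oscillation of $n$ are at most $C\eta$ on $J$, and (A-2) gives $|n|\le C\eta$ there.

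Cover $U$ by moving away from $x_0$ in both directions, in steps of length at most $\ell_0$. If $1\notin U$, exhaust the last interval by closed ones. On each step, (A-7) and the oscillation bound carry the estimate $|n|\le C\eta$ forward with a larger constant. The number of steps depends only on $\ell_0$, so

$$\sup_U|n|+N(U)\le C\eta.$$

Also $N(\{1\})\le|R(\{1\})|=|n(1-)|\le C\eta$. Therefore $S\le C\sqrt\epsilon\,S$. Since $S>0$, this is false for small $\epsilon$. ∎

### B. Proof of Theorem 1

*Step 1: Energy balance.* Let $\mathsf m=Q^\top m$, which lies in $L^2(0,T;H^1)$. A superscript $+$ denotes evaluation at time $t+h$. By (9) and the symmetry of $B$,

$$\begin{aligned}E^+-E={}&\frac12\int_0^1(\mathsf m+\mathsf m^+)\cdot(\kappa^+-\kappa)\,ds\\&+\frac12\int_\sigma^{\sigma^+}\Big[(1-K^{-1})\,\mathsf m\cdot B^{-1}\mathsf m^+-(\mathsf m+\mathsf m^+)\cdot\bar\kappa\Big]ds.\end{aligned}$$

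Put $Z=\frac12(\hat{\mathsf m}+\hat{\mathsf m}^+)$ and $V=Q^+-Q$, so that $\hat\kappa^+-\hat\kappa=V^\top Q_s+(Q^+)^\top V_s$. Since $V(0)=0$ and $Z(1)=0$, the first term equals

$$\frac12\int_0^1\Big[Z:(V^\top Q_s)-(Q^+Z)_s:V\Big]ds,$$

where the colon is the Frobenius product.

Divide by $h$ and let $h\downarrow0$. In $L^2(ds\,dt)$, $V/h$ converges to $Q_t$. The factors multiplying it also converge there, because $Q_s\in L^\infty_tL^2_s$ and $\mathsf m\in L^2_tH^1_s$. Using $Q\hat{\mathsf m}=\hat mQ$ and $Q_t=\hat\omega Q$, the limit is $-\int m_s\cdot\omega$. By (2) and $r_{ts}=\omega\times a$,

$$-\int m_s\cdot\omega=-\int\zeta|\omega|^2+\int n\cdot r_{ts}=-D.$$

The second term, divided by $h$, converges in $L^1(dt)$ because $\mathsf m\in L^2_tC_s$ and $\bar\kappa$ is bounded. So $E$ agrees almost everywhere with an absolutely continuous function whose initial value is at most $E(0)$, and

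$$\dot E+D\le C\dot\sigma\,\big(|m(\sigma)|^2+1\big),\qquad C=C(B,\mu). \tag{A-8}$$

The curvature is weakly continuous in time, so $E$ is lower semicontinuous. Upper bounds derived from (A-8) therefore hold at every time.

*Step 2: Energy bound.* Let $T_*$ be the largest time in $[0,T]$ such that

$$|r(\sigma(t),t)-\gamma(\sigma(t))|\le\rho\qquad\text{on }[0,T_*].$$

Up to that time, Proposition 1 applies with $w=\delta(\sigma)/4$ whenever $\dot\sigma\ne0$. In (10), $\|\kappa\|^2\le CE$ with $C$ independent of $K$.

For any constant $A$, (4) gives $A|g|\le\frac12g\cdot r_t$ where $|r_t|\ge2A/c_2$, and bounds $A|g|$ by a constant elsewhere. Young's inequality absorbs the term containing $\omega$. Thus (A-8) becomes

$$\dot E+\frac12D\le C_1\frac{\dot\sigma}{\delta(\sigma)}\Big(E+\frac1{\delta_*}\Big).$$

Gronwall's inequality, applied to $E+1/\delta_*+\frac12\int_0^tD$, proves (12) on $[0,T_*]$.

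*Step 3: Tracking.* For $s\le\sigma(T_*)$, let $X(s)$ be the maximum of the left side of (11) over $s/c\le t\le T_*$. We have

$$(QP^\top)_s=Q\big(\hat\kappa-\widehat{F(s,\gamma,P)}\big)P^\top.$$

By (12), $\int_0^{\sigma}|\kappa-\bar\kappa|\le C\sqrt{M/K}$. By (A), $|\bar\kappa(s)-F(s,\gamma,P)|\le\Lambda X(s)$. Since also $|r-\gamma|\le\int_0^s|Q-P|$, we obtain

$$X(s)\le2C\sqrt{M/K}+2\Lambda\int_0^sX.$$

Gronwall's inequality gives (11) on $[0,T_*]$ with $C_2=2Ce^{2\Lambda}$. By the choice of $K$, this error is at most $\rho/2$. Continuity then forces $T_*=T$. ∎

### C. Proof of Proposition 2

We use the method of minimizing movements.

*Step 1: The scheme.* Let $h$ divide $\ell$. Take the time step $h/c$, and put $\sigma_j=\min\{jh,\ell\}$. Given the posture $Q_j$, set

$$\bar\kappa(s)=F\big(s,r_j(\sigma_j),Q_j(\sigma_j)\big)\qquad\text{on }[\sigma_j,\sigma_{j+1}).$$

Let $Q_{j+1}$ minimize, over all postures, the energy with front $\sigma_{j+1}$ plus

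$$\Psi_j(Q)=\frac{c\zeta}{2h}\int_0^1\Big(|r-r_j|^2+\tfrac12(Q-Q_j):(Q-Q_j)\Big)ds.$$

A minimizer exists by the direct method. Denote its energy by $E_{j+1}$.

*Step 2: A competitor.* Suppose $\sigma_j<\ell$ and $|r_j(\sigma_j)-\gamma(\sigma_j)|\le\rho/2$. Keep the arm on $[0,\sigma_j]$. Append a piece of length $h$ with curvature $\bar\kappa$, followed by a piece of length $h$ along which the frame retraces the same values backward. This ends with frame $Q_j(\sigma_j)$ at a point $r_j(\sigma_j)+p$, where $|p|\le2h$.

Next append the curve $r_j+\phi p$ on $[\sigma_j,1]$. Here $\phi$ is a translate of a fixed smooth nonincreasing function, equal to $1$ near $\sigma_j$ and to $0$ beyond $\sigma_j+\delta_*/4$. The frame on this piece is $Q_j$, turned by the least rotation that aligns it with the new tangent.

The last piece has length at least $1-\sigma_j-|p|$, so the total length is at least $1$. Parametrize by arc-length and cut at length $1$. For small $h$ the result is a posture, because it leaves the old centerline only within $\delta_*/4+O(h)$ of $r_j(\sigma_j)$.

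The two inserted pieces have energies $0$ and $O(h)$. On the last piece, material labels shift by at most $4h$, and the curvature changes by $O(h(1+|\kappa_j|))$. So the competitor has energy at most $(1+Ch)E_j+Ch$, and its $L^2$ distance from $Q_j$ is at most $Ch\sqrt{1+E_j}$. Consequently

$$E_{j+1}+\Psi_j(Q_{j+1})\le(1+Ch)E_j+Ch, \tag{A-9}$$

with $C$ independent of $K$ and $h$. Once $\sigma_j=\ell$, the competitor $Q_j$ gives (A-9) with $C=0$.

Thus $E_j\le M':=(1+E_0)e^C$. Step 3 of Appendix B, with a sum in place of the integral, bounds the tracking error by $C(\sqrt{M'/K}+h)$. For large $K$ and small $h$, the supposition of this step therefore holds for all $j$ by induction. Fix such a $K$.

*Step 3: Contact forces.* We use the Fritz John rule [17]. If a $C^1$ functional on a Hilbert space is minimized subject to $G\ge0$, where $G$ is a $C^1$ map into $C[0,1]$, then there are $\lambda\ge0$ and a measure $N\ge0$ on $\{G=0\}$, not both zero, such that $\lambda$ times the derivative of the functional equals $\int G'\,dN$.

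Apply this in the variable $\kappa\in L^2$, with $G$ a defining function of $\Omega$ evaluated along $r$. With $q(s)=\int_{(s,1]}\nu\,dN$, it gives

$$\lambda\Big(m_s-\zeta\omega-a\times\int_s^1g\Big)+a\times q=0,\qquad \lambda m(1)=0.$$

Here $g=c\zeta(r-r_j)/h$, and $\hat\omega$ is the skew part of $c(Q-Q_j)Q^\top/h$.

On any $H^1$-bounded set of postures, every measure $N\ge0$ on the contact set satisfies

$$N([0,1])\le C\,\Big\|\int_s^1a\times q\,ds'\Big\|_{L^2(0,1)}. \tag{A-10}$$

If not, compactness yields a posture and a probability measure $N$ on its contact set with $a\times q=0$. Then $q=\beta a$, and $d\beta=-a\cdot\nu\,dN=0$ on $(0,1)$. So $\beta$ is constant, and it is nonzero because $N\ne0$. Since $q$ is constant before the first contact point, the arm is straight up to there. That contact is tangential or at the tip, contrary to the hypothesis. (This degeneracy corresponds to the breakdown configuration of [10].)

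By (A-10), $\lambda\neq0$, and we take $\lambda=1$. Integrating the equation and using (A-10) again gives

$$N([0,1])\le C\big(\|m\|_{L^2}+\|\omega\|_{L^2}+\|g\|_{L^2}\big).$$

By (A-9), the right side is bounded in $L^2(0,T)$, uniformly in $h$. Hence $m$ is bounded in $L^2(0,T;H^1)$.

*Step 4: The limit.* By (A-9), the piecewise linear interpolants of $Q_j$ are bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;H^1)$. Along a subsequence they converge uniformly for every $T$. Then $\bar\kappa$ converges pointwise to (9), while $\kappa,m,\omega,g,N$ converge weakly. The equations are linear in these five quantities, so they pass to the limit. Uniform convergence keeps $N$ on the contact set.

For almost every $t$, the map $t\mapsto r(\cdot,t)\in C[0,1]$ is differentiable. At such times $r_t\cdot\nu=0$ at all contact points, which gives (6). Finally, (A-9) and lower semicontinuity give $E(t)\le E(0)+Ct$. ∎

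### D. Proofs of Propositions 3 and 4

*Proposition 3.* Part (i) is (11) at $s=\ell$. For (ii), since $\Omega$ is open, the path can be replaced by a smooth unit-speed path in $\Omega$ with the same endpoints, initial tangent $e_1$, and length $\ell<1$. Let $F(s)$ be the curvature vector of a smooth adapted frame along it. ∎

*Proposition 4.* Consider the flow $\dot x=\nabla\chi$. On the walls $\nu\cdot\nabla\chi\ge0$, so orbits that start in $\Omega$ stay there. As $\chi$ increases along orbits, each orbit either tends to $r^*$ or exists forever with $\chi$ bounded. Let $Z$ be the set of starting points of the second kind.

The time-one map $\Phi$ sends $Z$ injectively into itself. It does not decrease volume, since $\Delta\chi\ge0$. For rational $z$, it maps the disjoint union of

$$Z\cap\{\chi>z\}\qquad\text{and}\qquad Z\cap\{\chi\le z<\chi\circ\Phi\}$$

into the first set, which has finite volume. So the second set is null. It follows that almost every point of $Z$ is a critical point of $\chi$. These form a null set, because $\chi$ is analytic and nonconstant. This proves the first assertion.

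Parametrize the gradient line by arc-length, and choose $\ell$ short of its end so that the point at $\ell$ is within $\varepsilon/4$ of $r^*$. In a tube around this compact arc, $b$ is Lipschitz with some constant $L$. While the agent is in the tube, the angle $\alpha$ between $\gamma'$ and $b(\gamma)$ obeys

$$\alpha'\le-\mu\sin\alpha+L.$$

Let $\alpha_1=\max\{\alpha(0),\pi/2\}<\pi$. If $\mu\sin\alpha_1>L$, then $\alpha\le\alpha_1$ throughout, and integration gives $\int\alpha\le C/\mu$. Since $|\gamma'-b(\gamma)|\le\alpha$, Gronwall's inequality keeps the agent within $C/\mu$ of the gradient line. For large $\mu$ it therefore stays in the tube, satisfies (A), and ends within $\varepsilon/2$ of $r^*$. ∎

### E. Proof of Proposition 5

Write $r=(x,y,z)$. Let the obstacle be a smooth compact body that contains the plate

$$\{\tfrac12\le x\le2,\ y=\tfrac1{16},\ |z|\le2\}$$

in its interior and lies within $1/50$ of it. The straight arm avoids this body and passes through the target $(\frac34,0,0)$.

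Start from the untwisted arc $(\sin s,\,1-\cos s,\,0)$. It passes above the obstacle, since $y\ge x^2/2>0.11$ wherever $x\ge0.48$.

With $\sigma\equiv1$, (A-8) gives $\int_0^1|\kappa|^2\le1$ at all times. The angle between $a(s,t)$ and $e_1$ is then at most $\sqrt s$. Hence $x_s\ge1-s/2$ and $x(1,t)\ge3/4$.

The tip therefore cannot cross the level $y=1/16$ without meeting the plate. The part of the arm with $x\ge1/2$ is a connected arc containing the tip, so it also stays in $y>1/16$. The rest of the arm is at least $1/4$ from the target. ∎
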